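# CONVEX CALCULUS UNDER THE ATTOUCH–BRÉZIS CONDITION IN INCOMPLETE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calculus of closed convex sets, functions, and multifunctions under the Attouch–Brézis qualification condition is known in Banach and Fréchet spaces. This paper asks whether it forces the underlying space to be complete, and shows that it does not. We construct a class of metrizable locally convex spaces that contains a dense proper subspace of every infinite-dimensional Fréchet space and is stable under closed subspaces, separated quotients, and countable products. The Robinson–Ursescu theorem and the exact calculus rules hold throughout this class. We also determine what replaces completeness in normed spaces and give settings in which completeness is necessary.

## 1 Introduction

Many calculus rules of convex analysis reduce to a formula for the support function of an intersection of two convex sets. Mordukhovich, Nam, Rector, and Tran [11] develop this reduction systematically and prove the formula in two frameworks. In a locally convex topological vector (LCTV) space they require an interior point of one set, or the condition $0\in\operatorname{int}(\Omega_1-\Omega_2)$ together with the *boundedness* of one set. In a *Banach* space they require only that the sets be closed and satisfy the condition of Attouch and Brézis [2]:
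$$\mathbb R^+(\Omega_1-\Omega_2)\ \text{ is a closed subspace.}\tag{1.1}$$
Their proof in the second framework uses the uniform boundedness principle and the Krein–Šmulian theorem. This suggests the question studied here: *must a normed space be complete if the calculus holds in it, and in its products with Banach spaces, under (1.1) alone?*

Earlier results point to a positive answer. The extensions of the Attouch–Brézis theorem known to us retain completeness, either of the space or, in some form, of the data; see [16, Sections 1.3, 2.7, 2.8]. Wachsmuth [14] shows that the sum rule and Fenchel duality can fail in an incomplete normed space. By Fonf [4], the Bishop–Phelps theorem fails in *every* incomplete separable normed space. For pairs of closed subspaces, the relation between (1.1) and the intersection rule goes back to Mackey [8]. Holland [5] proved that an inner product space in which these two properties are *equivalent* is complete.

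The answer is nevertheless negative. We construct a class $\mathcal C$ of metrizable LCTV spaces with the following properties.

- It contains all Fréchet spaces and is stable under closed subspaces, separated quotients, and countable products.
- It contains a dense subspace of countably infinite codimension in every infinite-dimensional Fréchet space. One of its members is a dense subspace of $\ell_2$ in which every complete convex set is finite-dimensional.
- The Robinson–Ursescu theorem [12, 13] holds between any two of its members. So do the Attouch–Brézis rules for supports, normals, conjugates, subgradients, and coderivatives.

The construction is a transfinite induction of Bernstein type and needs no axioms beyond ZFC. Incomplete spaces that retain some consequences of completeness, or that admit few mappings, have been built before; see Kliś [7] and van Mill [9]. Here a single transversality property yields barrelledness, the density of a subspace in convex sets, and a rigidity of operators. Together these replace completeness in the open mapping argument.

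Section 2 contains preliminaries. Section 3 constructs transversal subspaces and proves the density theorem on which the rest depends. Section 4 introduces the class $\mathcal C$ and establishes its open mapping theorem, and Section 5 derives the calculus rules. Section 6 gives necessary conditions. It shows, in particular, that the boundedness assumption in [11] cannot in general be replaced by closedness, and that the codimension in our construction is the least possible.

All spaces are real and separated, and the notation of convex analysis follows [11, 16]. We put $\mathbb R^+(\Omega):=\{tx\mid t>0,\ x\in\Omega\}$ and give $\omega:=\mathbb R^{\mathbb N}$ the product topology. The completion of a metrizable space $X$ is $\widehat X$, the continuous extension of an operator $T$ is $\widehat T$, and $\overline\Omega$ denotes closure *in the completion*. A set is *finite-dimensional* if its linear span is. The cardinality of the continuum is $\mathfrak c$.

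## 2 Basic Definitions and Preliminaries

In this section we name the property under study and record two standard arguments in the form needed later. As usual, $\sigma_\Omega(x^*):=\sup_{x\in\Omega}\langle x^*,x\rangle$, and the normal cone $N(\bar x;\Omega)$ at $\bar x\in\Omega$ consists of those $x^*$ with $\sigma_\Omega(x^*)=\langle x^*,\bar x\rangle$.

**Definition 2.1 (Attouch–Brézis property).** An LCTV space $X$ has the *AB property* if all closed convex sets $\Omega_1,\Omega_2\subset X$ satisfying (1.1) obey the rule
$$\sigma_{\Omega_1\cap\Omega_2}(x^*)=\min\big\{\sigma_{\Omega_1}(x_1^*)+\sigma_{\Omega_2}(x_2^*)\ \big|\ x_1^*+x_2^*=x^*\big\},\qquad x^*\in X^*.\tag{2.1}$$

The inequality "$\le$" in (2.1) always holds. Applying (2.1) to a normal vector gives
$$N(\bar x;\Omega_1\cap\Omega_2)=N(\bar x;\Omega_1)+N(\bar x;\Omega_2),\qquad \bar x\in\Omega_1\cap\Omega_2.\tag{2.2}$$
By the Hahn–Banach theorem, the AB property passes to closed subspaces.

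Condition (1.1) implies that the sets meet. After a common translation we may therefore assume that
$$0\in\Omega_1\cap\Omega_2\quad\text{and}\quad\Omega_1\cup\Omega_2\subset L:=\mathbb R^+(\Omega_1-\Omega_2).\tag{2.3}$$
The first lemma is the extremality argument of [11, Theorem 3.6(i)], with boundedness replaced by a local condition.

**Lemma 2.2 (intersection rule from local interiority).** *Let $\Omega_1,\Omega_2\subset X$ be convex sets satisfying (2.3), where $L$ is a subspace. Suppose that $(\Omega_1\cap U)-\Omega_2$ is a neighborhood of the origin in $L$ for each neighborhood $U$ of the origin in $X$. Then (2.1) holds.*

**Proof.** We may assume that $\alpha:=\sigma_{\Omega_1\cap\Omega_2}(x^*)<\infty$. Consider the convex set
$$\Theta:=\big\{(x_1-x_2,\lambda)\ \big|\ x_i\in\Omega_i,\ \lambda\le\langle x^*,x_1\rangle-\alpha\big\}\subset L\times\mathbb R.$$
Taking $U=\{x\mid\langle x^*,x\rangle>-1\}$ shows that $\Theta$ has nonempty interior. It contains no point $(0,\gamma)$ with $\gamma>0$, so the origin is not an interior point. Separation gives a nonzero pair $(z^*,\beta)\in L^*\times\mathbb R$ that is nonpositive on $\Theta$.

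Clearly $\beta\ge0$. If $\beta=0$, then $z^*\le0$ on $L$, which is impossible. Normalize $\beta=1$ and extend $z^*$ to $X$. We obtain $\sigma_{\Omega_1}(x^*+z^*)+\sigma_{\Omega_2}(-z^*)\le\alpha$. $\square$

Recall that a space is *barrelled* if each closed, convex, balanced, absorbing subset is a neighborhood of the origin. The next lemma is the classical iteration of [12, 13], carried out in the completions.

**Lemma 2.3 (openness in completions).** *Let $T\colon P\to Q$ be a continuous linear operator between metrizable LCTV spaces, where $Q$ is barrelled. Let $C\subset P$ be convex with $0\in C$ and $\mathbb R^+(T(C))=Q$. Then $\widehat T(\overline C\cap U)$ is a neighborhood of the origin in $\widehat Q$ for every neighborhood $U$ of the origin in $\widehat P$.*

**Proof.** Take a decreasing base $(U_k)$ of closed convex neighborhoods of the origin in $\widehat P$ with $U_1\subset U$. Each $T(C\cap U_k)$ is convex and absorbing in $Q$. Since $Q$ is barrelled, there is a decreasing base $(W_k)$ at the origin of $\widehat Q$ with $W_k\subset\overline{T(C\cap U_k)}$.

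Given $y_1\in W_1$, choose successively $u_k\in C\cap U_k$ so that $y_{k+1}:=2(y_k-Tu_k)\in W_{k+1}$. Then
$$y_1/2=\sum_{k\le n}2^{-k}Tu_k+2^{-n-1}y_{n+1}.$$
The series $\sum2^{-k}u_k$ is Cauchy, and its partial sums lie in $C\cap U_1$. Its sum $u\in\overline C\cap U$ satisfies $\widehat Tu=y_1/2$. $\square$

We also use Mycielski's theorem [6, Theorem 19.1]. It states that if $K$ is a nonempty Polish space without isolated points and $O_m\subset K^{r_m}$, $m\in\mathbb N$, are open and dense, then there is a Cantor set $\Gamma\subset K$ such that, for each $m$, all $r_m$-tuples of distinct points of $\Gamma$ belong to $O_m$.

## 3 Transversal Subspaces and Density in Convex Sets

This section constructs one subspace of $\omega$, from which all our spaces will be obtained. Throughout it, $I$ is a nonempty subset of $\mathbb N$. Points of $\omega^I$ are written $x=(x_i)_{i\in I}$ with $x_i\in\omega$.

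**Definition 3.1 (thick sets and transversal subspaces).** A convex set $K\subset\omega^I$ is *thick* if $\{\sum_i\lambda_ix_i\mid x\in K\}$ is infinite-dimensional for every nonzero finitely supported family of scalars $(\lambda_i)$. A subspace $G\subset\omega$ is *transversal* if its codimension is countably infinite and, for every $I$, the set $G^I$ meets each thick compact convex subset of $\omega^I$.

The first step in the next proof is a convex version of Amitsur's lemma on locally linearly dependent operators; cf. [1, 3].

**Lemma 3.2 (independent points of thick sets).** *Let $K\subset\omega^I$ be thick, let $J\subset I$ be finite, and let $r\in\mathbb N$. The tuples $(x^1,\dots,x^r)\in K^r$ for which the vectors $x_i^j$ $(i\in J,\ j\le r)$ are linearly independent form an open dense subset of $K^r$.*

**Proof.** Finitely many vectors of $\omega$ are dependent exactly when all the maximal minors of their coordinate matrix vanish. Thus dependence is a closed condition. The same is true of dependence modulo a finite-dimensional subspace $V$, as we see by appending a basis of $V$.

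Fix such a $V$. We claim that the vectors $x_i$, $i\in J$, are independent modulo $V$ for some $x\in K$. Choose $x\in K$ and $J_0\subset J$ so that the $x_i$, $i\in J_0$, are independent modulo $V$, with $|J_0|$ as large as possible. Suppose that there is $k\in J\setminus J_0$. Then some mapping $\ell(y)=y_k-\sum_{i\in J_0}c_iy_i$ satisfies $\ell(x)\in V$.

For $y\in K$ and $t\in(0,1]$ put $x(t):=x+t(y-x)$. By maximality, the vectors $x_i(t)$, $i\in J_0$, and $\ell(x(t))$ are dependent modulo $V$. Since $\ell(x(t))-t\ell(y)\in V$, the last vector may be replaced by $\ell(y)$. Letting $t\downarrow0$ yields
$$\ell(y)\in V+\operatorname{span}\{x_i\mid i\in J_0\}\quad\text{for all }y\in K.$$
This contradicts thickness and proves the claim.

Applying the claim $r$ times gives one tuple of the required kind. Along the segment joining any other tuple to it, a suitable minor is a nonzero polynomial in the parameter. This proves density, and openness was observed above. $\square$

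**Theorem 3.3 (existence of transversal subspaces).** *The space $\omega$ has a transversal subspace.*

**Proof.** There are at most $\mathfrak c$ pairs $(I,K)$ with $K\subset\omega^I$ thick, compact, and convex. List them as $(I_\alpha,K_\alpha)$, $\alpha<\mathfrak c$, and fix a subspace $H\subset\omega$ of countably infinite dimension. We choose recursively $x^\alpha\in K_\alpha$ whose components $x_i^\alpha$, $i\in I_\alpha$, are independent modulo
$$E_\alpha:=H+\operatorname{span}\{x_i^\beta\mid\beta<\alpha,\ i\in I_\beta\}.$$

To see that this is possible, apply Lemma 3.2 and Mycielski's theorem to $K_\alpha$. They give a Cantor set $\Gamma\subset K_\alpha$ such that the whole family $(x_i)_{x\in\Gamma,\,i\in I_\alpha}$ is independent. If every $x\in\Gamma$ had a nontrivial combination of its components in $E_\alpha$, then $E_\alpha$ would contain $\mathfrak c$ independent vectors. But $\dim E_\alpha<\mathfrak c$, so a suitable $x^\alpha$ exists.

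The span of all the $x_i^\alpha$ meets $H$ only at the origin. Any algebraic complement $G$ of $H$ containing this span is transversal. $\square$

From now on fix a transversal subspace $G$. Given a Fréchet space $Z$ and a vector space $\mathcal A$ of continuous affine mappings $Z\to\omega$, put
$$Z_{\mathcal A}:=\{u\in Z\mid Au\in G\ \text{ for all }A\in\mathcal A\}.$$
The next theorem says that the only obstructions to the density of $Z_{\mathcal A}$ in a closed convex set are finite-dimensional.

**Theorem 3.4 (density in closed convex sets).** *Let $\mathcal A$ have at most countable dimension, and let $K\subset Z$ be nonempty, closed, and convex. Assume that*
$$A\in\mathcal A\ \text{ and }\ A(K)\text{ is finite-dimensional}\quad\Longrightarrow\quad A(K)\subset G.\tag{3.1}$$
*Then $K\cap Z_{\mathcal A}$ is dense in $K$.*

**Proof.** The mappings $A\in\mathcal A$ with finite-dimensional $A(K)$ form a subspace $\mathcal A_0$. If $\mathcal A_0=\mathcal A$, then $K\subset Z_{\mathcal A}$. Otherwise let $(A_i)_{i\in I}$ be a basis of a complement of $\mathcal A_0$, and put $\Phi u:=(A_iu)_{i\in I}$. The set $\Phi(K)$ is thick.

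Fix $u_0\in K$ and a decreasing base $(U_n)$ of closed convex neighborhoods of the origin, with $U_1$ as small as we wish. The set $K\cap(u_0+U_n)$ has the same affine hull as $K$, so its image under $\Phi$ is also thick. By Lemma 3.2 it contains points $u_{n,1},\dots,u_{n,n}$ such that the vectors $A_iu_{n,j}$, with $i\in I$ and $i,j\le n$, are independent.

All these points together form a sequence converging to $u_0$. Since $Z$ is complete, their closed convex hull $K_0$ is compact, and $K_0\subset K\cap(u_0+U_1)$. If $(\lambda_i)\ne0$ is supported in $\{1,\dots,n\}$, then the $n$ vectors $\sum_i\lambda_iA_iu_{n,j}$, $j\le n$, are independent. As $n$ may be arbitrarily large, $\Phi(K_0)$ is thick.

Transversality now provides $u\in K_0$ with $A_iu\in G$ for all $i\in I$. By (3.1) we also have $Au\in G$ for $A\in\mathcal A_0$. Hence $u\in Z_{\mathcal A}$. $\square$

## 4 Open Mapping Theorem in Incomplete Spaces

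In this section we introduce the class of spaces announced in the Introduction and prove the main result of the paper.

**Definition 4.1 (the class generated by $G$).** The class $\mathcal C=\mathcal C(G)$ consists of the spaces isomorphic to some $Z_{\mathcal A}$, where $Z$ is a Fréchet space and $\mathcal A$ is a space of continuous *linear* operators $Z\to\omega$ of at most countable dimension.

Replacing $Z$ by the closure of $Z_{\mathcal A}$, we can write each $X\in\mathcal C$ as $X=\widehat X_{\mathcal A}$. Finite-dimensional subspaces of $\omega$ are closed and are kernels of continuous projections. In particular, for a continuous linear operator $R$ into $\omega$,
$$R(\Omega)\text{ is a finite-dimensional subset of }G\quad\Longrightarrow\quad R(\overline\Omega)\subset G.\tag{4.1}$$

**Theorem 4.2 (extent and stability of the class).** *The following assertions hold.*

**(i)** *The class $\mathcal C$ contains all Fréchet spaces and is stable under closed subspaces, countable products, and quotients by closed subspaces.*

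**(ii)** *Every infinite-dimensional Fréchet space has a dense subspace of countably infinite codimension that belongs to $\mathcal C$.*

**(iii)** *The space $G\cap\ell_2$, with the inner product of $\ell_2$, is such a subspace of $\ell_2$. Each of its complete convex subsets is finite-dimensional.*

**Proof.** **(i)** For a Fréchet space take $\mathcal A=\{0\}$. For a closed subspace $M$ of $X=\widehat X_{\mathcal A}$, restrict the operators to $\overline M$. For a product, compose the operators of the factors with the coordinate projections and take their span.

Consider now $X/M$, and let $q\colon\widehat X\to\widehat X/\overline M$ be the quotient map. Quotient seminorms modulo $M$ and modulo $\overline M$ coincide, so $X/M$ is isomorphic to $q(X)$. Let $(A_j)$ be a basis of
$$\mathcal A_0:=\{A\in\mathcal A\mid A(M)\text{ is finite-dimensional}\}.$$
Let $\Pi_j$ be a continuous projection of $\omega$ with kernel $A_j(\overline M)=A_j(M)\subset G$. Then $\Pi_jA_j=B_jq$ for a continuous linear operator $B_j$, and $B_jqu\in G$ if and only if $A_ju\in G$.

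If these inclusions hold for all $j$, then $K:=u+\overline M$ satisfies (3.1). Hence $K$ meets $X$, which means that $qu\in q(X)$. The converse is clear. Thus $q(X)=\bigcap_jB_j^{-1}(G)\in\mathcal C$.

**(ii)** Any linearly independent sequence in $Z^*$ defines a continuous operator $A\colon Z\to\omega$ of infinite rank. For $e\in\omega$, apply Theorem 3.4 to $K=Z$ and the span of the mapping $u\mapsto Au-e$. It shows that $A^{-1}(e+G)$ is dense in $Z$. Therefore $X:=A^{-1}(G)$ is dense, and $A$ induces a linear bijection of $Z/X$ onto $\omega/G$.

**(iii)** In (ii), let $A$ be the inclusion $\ell_2\subset\omega$. A complete convex set $K\subset G\cap\ell_2$ is closed in $\ell_2$. Suppose that it is infinite-dimensional, and take $e\notin G$. Theorem 3.4 gives $u\in K$ with $u-e\in G$, a contradiction. $\square$

Two further consequences of Theorem 3.4 are needed. The second is the only step in the open mapping argument that uses the infinite codimension of $G$.

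**Lemma 4.3 (barrelledness and rigidity).** *Let $Q=\widehat Q_{\mathcal B}\in\mathcal C$.*

**(i)** *The space $Q$ is barrelled.*

**(ii)** *Let $S\colon\widehat Q\to\omega$ be continuous and linear, with $S(Q)\subset G+V$ for a finite-dimensional subspace $V$. Then $S-B$ has finite rank for some $B\in\mathcal B$.*

**Proof.** **(i)** Let $\Delta\subset Q$ be closed, convex, balanced, and absorbing. Take $y\in\widehat Q$ and put $K:=y+\overline\Delta$. If $B\in\mathcal B$ and $B(K)$ is finite-dimensional, then so is $B(Q)=\operatorname{span}B(\Delta)$, and (4.1) gives $B(\widehat Q)\subset G$. Thus (3.1) holds and $K$ meets $Q$.

Consequently $y\in Q-\overline\Delta\subset\bigcup_nn\overline\Delta$. So $\overline\Delta$ is absorbing in the Fréchet space $\widehat Q$ and is therefore a neighborhood of the origin. The same is true of $\Delta=\overline\Delta\cap Q$ in $Q$.

**(ii)** Suppose the contrary and choose $e\notin G+V$. Let $\mathcal A$ be spanned by $\mathcal B$ and the mapping $y\mapsto Sy-e$. If $y\mapsto By+\lambda(Sy-e)$ has finite-dimensional range, then $\lambda=0$, and this range lies in $G$ by (4.1). Theorem 3.4 with $K=\widehat Q$ therefore gives $y\in Q$ with $Sy-e\in G$. Then $e\in G+V$, a contradiction. $\square$

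**Theorem 4.4 (convex open mapping theorem).** *Let $P,Q\in\mathcal C$, and let $T\colon P\to Q$ be continuous and linear. Let $C\subset P$ be closed and convex with $0\in C$ and $\mathbb R^+(T(C))=Q$. Then $T(C\cap U)$ is a neighborhood of the origin in $Q$ for every neighborhood $U$ of the origin in $P$.*

**Proof.** Write $P=\widehat P_{\mathcal A}$ and $Q=\widehat Q_{\mathcal B}$. It suffices to consider an open neighborhood $U$ of the origin in $\widehat P$. By Lemmas 4.3(i) and 2.3, the interior $W$ of $\widehat T(\overline C\cap U)$ in $\widehat Q$ contains the origin. We prove that $W\cap Q\subset T(C\cap U)$.

Fix $y\in W\cap Q$ and consider the closed convex fiber
$$K:=\{u\in\overline C\mid\widehat Tu=y\},$$
which meets $U$. Once (3.1) is verified for $K$, Theorem 3.4 gives a point of $K\cap U\cap P$. This point belongs to $\overline C\cap P=C$, as required.

So let $A\in\mathcal A$ be such that $V:=\operatorname{span}A(K)$ is finite-dimensional. We must show that $A(K)\subset G$.

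First we check that
$$u,u'\in\overline C,\quad\widehat Tu=\widehat Tu'\quad\Longrightarrow\quad A(u-u')\in V.\tag{4.2}$$
Since $y\in W$, for small $s>0$ there is $u''\in\overline C$ with $\widehat Tu''=y+s(y-\widehat Tu)$. Both $(su+u'')/(1+s)$ and $(su'+u'')/(1+s)$ lie in $K$. Subtracting their images under $A$ gives (4.2).

Let $\Pi$ be a continuous projection of $\omega$ with kernel $V$. The operator $\widehat T$ maps $\operatorname{span}\overline C=\mathbb R^+(\overline C-\overline C)$ onto $\widehat Q$. By (4.2), the formula
$$S(\widehat Tw):=\Pi Aw,\qquad w\in\operatorname{span}\overline C,$$
defines a linear operator $S\colon\widehat Q\to\omega$. If $O$ is a neighborhood of the origin in $\omega$, then $S$ maps the set $\widehat T\big(\overline C\cap(\Pi A)^{-1}(O)\big)$ into $O$. This set is a neighborhood of the origin by Lemma 2.3, so $S$ is continuous.

Next we use the assumption $Q=\mathbb R^+(T(C))$, which gives
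$$S(Q)=\mathbb R^+(\Pi A(C))\subset G+V.$$
By Lemma 4.3(ii), the operator $S-B$ has finite rank for some $B\in\mathcal B$. Put $R:=A-B\widehat T$. For $u\in C$ we have
$$Ru=(Au-\Pi Au)+(S-B)Tu,$$
so $R(C)$ is finite-dimensional. Moreover $R(C)\subset G$, because $C\subset P$ and $T(C)\subset Q$. Now (4.1) yields $R(\overline C)\subset G$.

Finally, $By\in G$ because $y\in Q$. Hence $Au=Ru+By\in G$ for every $u\in K$. This verifies (3.1) and finishes the proof. $\square$

**Corollary 4.5 (Robinson–Ursescu theorem).** *Let $X,Y\in\mathcal C$, and let $F\colon X\rightrightarrows Y$ have closed convex graph. If $\bar y\in F(\bar x)$ and $\mathbb R^+(\operatorname{rge}F-\bar y)=Y$, then $F$ maps neighborhoods of $\bar x$ onto neighborhoods of $\bar y$. In particular, the linear open mapping and closed graph theorems hold between members of $\mathcal C$.*

**Proof.** Apply Theorem 4.4 to $C=\operatorname{gph}F-(\bar x,\bar y)$ and the projection of $X\times Y$ onto $Y$. For the linear statements, take as $F$ the given operator or its inverse relation, respectively. $\square$

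Classes of spaces satisfying the linear theorems are also studied in [15], in terms of barrelled and Pták spaces. Pták spaces are complete, so the incomplete members of $\mathcal C$ are not among them.

## 5 Generalized Differential and Conjugate Calculi

Here we derive the calculus rules in $\mathcal C$. The reductions to set intersections follow the geometric scheme of [11]. They are available because $\mathcal C$ is stable under products.

**Theorem 5.1 (supports and normals to set intersections).** *Every $X\in\mathcal C$ has the AB property. Thus (2.1) and (2.2) hold for all closed convex subsets of $X$ satisfying (1.1).*

**Proof.** Assume (2.3). The spaces $Q:=L$ and $P:=L\times L$ belong to $\mathcal C$. Theorem 4.4, applied to $C:=\Omega_1\times\Omega_2$ and $T(x_1,x_2):=x_1-x_2$, gives the hypothesis of Lemma 2.2. $\square$

The sum and chain rules for functions can be stated together.

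**Theorem 5.2 (conjugate and subdifferential rules).** *Let $X,Y\in\mathcal C$, and let $A\colon X\to Y$ be continuous and linear. Let $f$ and $g$ be proper, lower semicontinuous, convex functions on $X$ and $Y$, respectively. If $\mathbb R^+(\operatorname{dom}g-A(\operatorname{dom}f))$ is a closed subspace of $Y$, then*
$$(f+g\circ A)^*(x^*)=\min_{y^*\in Y^*}\big\{f^*(x^*-A^*y^*)+g^*(y^*)\big\},\qquad x^*\in X^*,$$
$$\partial(f+g\circ A)(\bar x)=\partial f(\bar x)+A^*\partial g(A\bar x),\qquad\bar x\in\operatorname{dom}(f+g\circ A).$$

**Proof.** In $X\times Y\times\mathbb R$ consider the closed convex sets
$$\Omega_1:=\{(x,y,\lambda)\mid\lambda\ge f(x)+g(y)\},\qquad\Omega_2:=\operatorname{gph}A\times\mathbb R.$$
Their difference consists of the triples with $y-Ax\in\operatorname{dom}g-A(\operatorname{dom}f)$, so (1.1) holds. The function $\sigma_{\Omega_2}$ vanishes at the points $(A^*y^*,-y^*,0)$ and is infinite elsewhere. Hence (2.1), evaluated at $(x^*,0,-1)$, is the first formula.

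If $x^*\in\partial(f+g\circ A)(\bar x)$, then a minimizer $y^*$ satisfies
$$f^*(x^*-A^*y^*)+g^*(y^*)=\langle x^*,\bar x\rangle-f(\bar x)-g(A\bar x).$$
The Fenchel–Young inequalities for $f$ and $g$ must then both be equalities. Thus $x^*-A^*y^*\in\partial f(\bar x)$ and $y^*\in\partial g(A\bar x)$. The opposite inclusion follows from the definitions. $\square$

Recall that $x^*\in D^*F(\bar x,\bar y)(y^*)$ means $(x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}F)$.

**Theorem 5.3 (coderivative sum and chain rules).** *Let $X,Y,Z\in\mathcal C$, and let $F_1,F_2$ have closed convex graphs.*

**(i)** *Suppose that $F_1,F_2\colon X\rightrightarrows Y$ and that $\mathbb R^+(\operatorname{dom}F_1-\operatorname{dom}F_2)$ is a closed subspace. Then, for $\bar y_i\in F_i(\bar x)$ and $y^*\in Y^*$,*
$$D^*(F_1+F_2)(\bar x,\bar y_1+\bar y_2)(y^*)=D^*F_1(\bar x,\bar y_1)(y^*)+D^*F_2(\bar x,\bar y_2)(y^*).$$

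**(ii)** *Suppose that $F_1\colon X\rightrightarrows Y$, $F_2\colon Y\rightrightarrows Z$, and that $\mathbb R^+(\operatorname{rge}F_1-\operatorname{dom}F_2)$ is a closed subspace. Then, for $\bar y\in F_1(\bar x)$ and $\bar z\in F_2(\bar y)$,*
$$D^*(F_2\circ F_1)(\bar x,\bar z)=D^*F_1(\bar x,\bar y)\circ D^*F_2(\bar y,\bar z).$$

**Proof.** **(i)** Put $\Omega_i:=\{(x,y_1,y_2)\mid y_i\in F_i(x)\}$. Then $\Omega_1-\Omega_2=(\operatorname{dom}F_1-\operatorname{dom}F_2)\times Y\times Y$, so (1.1) holds. A functional $x^*$ belongs to the left-hand side exactly when $(x^*,-y^*,-y^*)$ is normal to $\Omega_1\cap\Omega_2$ at $(\bar x,\bar y_1,\bar y_2)$. Normals to $\Omega_1$ have zero third component, and normals to $\Omega_2$ have zero second component. Thus (2.2) gives the formula.

**(ii)** Put $\Omega_1:=\operatorname{gph}F_1\times Z$ and $\Omega_2:=X\times\operatorname{gph}F_2$. Their difference is $X\times(\operatorname{rge}F_1-\operatorname{dom}F_2)\times Z$. We have $x^*\in D^*(F_2\circ F_1)(\bar x,\bar z)(z^*)$ exactly when $(x^*,0,-z^*)$ is normal to $\Omega_1\cap\Omega_2$ at $(\bar x,\bar y,\bar z)$. By (2.2), this means that it is the sum of a normal $(x^*,-y^*,0)$ to $\Omega_1$ and a normal $(0,y^*,-z^*)$ to $\Omega_2$ for some $y^*$. $\square$

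The Banach space cases of the optimal value and coderivative intersection rules [11, Theorems 5.1, 7.2, 8.3] extend to $\mathcal C$ as well. Their proofs use completeness only through the sum rules and (2.2).

**Remark 5.4 (exact calculus without variational principles).** Fonf [4] proved that every incomplete separable normed space contains a nonempty closed bounded convex set without support points. This applies to $G\cap\ell_2$. Hence the Bishop–Phelps theorem fails in this space, and so does the approximate convex extremal principle [10, Theorem 2.5], which implies it. All the exact rules above remain valid there.

## 6 Necessary Conditions and Completeness

The last section concerns normed spaces and describes the limits of the preceding results. We first show that the boundedness assumption in [11, Theorem 3.6(i)] cannot in general be replaced by closedness. Case (i) below uses a finite convex function with an empty subdifferential, as in [14].

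**Theorem 6.1 (failure of the rule under difference interiority).** *Let $X$ be a normed space satisfying one of the following conditions:*

**(i)** *$X$ is not barrelled;*

**(ii)** *$X$ has finite nonzero codimension in $\widehat X$, and $\widehat X$ is the direct sum of two infinite-dimensional closed subspaces.*

*Then there are closed convex sets with $0\in\Omega_1\cap\Omega_2$ and $\Omega_1-\Omega_2=X$ for which (2.2) fails at the origin.*

**Proof.** **(i)** There is a pointwise bounded sequence $(x_k^*)$ in $X^*$ that is unbounded in norm. If $\sum a_kx_k^*$ were continuous for every $a\in\ell_1$, the resulting operator $\ell_1\to X^*$ would have closed graph. It would then be bounded, which is impossible. Hence there is a sequence $\phi_n\in X^*$ converging pointwise to a discontinuous linear functional $\phi$.

Identify $X$ with $X_0\times\mathbb R$, where $X_0$ is a closed hyperplane. Then $\phi$ is discontinuous on $X_0$. The function
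$$f(x):=\sup_n\{\phi_n(x)-1/n\},\qquad x\in X_0,$$
is finite, convex, and lower semicontinuous. It satisfies $f(0)=0$ and $\limsup_{t\downarrow0}f(tx)/t\le\phi(x)$. Any subgradient of $f$ at $0$ would therefore equal $\phi$ on $X_0$, so $\partial f(0)=\emptyset$.

Take $\Omega_1:=\operatorname{epi}f$ and $\Omega_2:=\{0\}\times\mathbb R$. Their difference is $X$, and $(0,-1)$ is normal to their intersection at the origin. Rule (2.2) would produce an element of $\partial f(0)$.

**(ii)** Write $\widehat X=M_1\oplus M_2$ and fix $v\in\widehat X\setminus X$. Choose a biorthogonal system $(m_{ik},m_{ik}^*)$, with $i=1,2$ and $k\in\mathbb N$, such that $m_{ik}\in M_i$ and $m_{ik}\to0$ as $k\to\infty$. Since $v+X$ is dense, there are $m_{ik}'\in v+X$ with
$$\sum_{i,k}(1+\|m_{ik}^*\|)\,\|m_{ik}'-m_{ik}\|<1.$$
The operator $x\mapsto x+\sum_{i,k}\langle m_{ik}^*,x\rangle(m_{ik}'-m_{ik})$ is an automorphism of $\widehat X$ taking $m_{ik}$ to $m_{ik}'$. Replacing the $M_i$ by their images, we may assume that $m_{ik}\in M_i\cap(v+X)$ and $m_{ik}\to0$.

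Let $V$ be an algebraic complement of $M_2\cap X$ in $M_2$; it is finite-dimensional. Put
$$\Omega_1:=X\cap(M_1+V),\qquad\Omega_2:=X\cap M_2.$$
These are closed subspaces of $X$ with sum $X$ and intersection $\{0\}$. The $V$-component $w$ of $m_{21}$ lies in $v+X$, so $w\ne0$. Since $w-m_{ik}\in\Omega_i$, we have $w\in\overline{\Omega_1}\cap\overline{\Omega_2}$. Thus every functional on the right-hand side of (2.2), extended to $\widehat X$, vanishes at $w$. The left-hand side is all of $X^*$. $\square$

We can now isolate the two consequences of completeness that the intersection rule requires.

**Theorem 6.2 (characterization of the AB property).** *A normed space $X$ has the AB property if and only if both of the following hold:*

**(a)** *every closed subspace of $X$ is barrelled;*

**(b)** *$\overline{\Omega_1\cap\Omega_2}=\overline{\Omega_1}\cap\overline{\Omega_2}$ in $\widehat X$ for all closed convex sets $\Omega_1,\Omega_2\subset X$ satisfying (1.1).*

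**Proof.** Assume the AB property. It passes to closed subspaces, so Theorem 6.1(i) gives (a). A set and its closure have the same support function. Hence (2.1) yields $\sigma_{\overline{\Omega_1}\cap\overline{\Omega_2}}\le\sigma_{\Omega_1\cap\Omega_2}$, and (b) follows by separation.

Conversely, assume (a), (b), and (2.3). Apply Lemma 2.3 to the difference operator $L\times L\to L$ and the set $\Omega_1\times\Omega_2$. It shows that $\overline{\Omega_1}$ and $\overline{\Omega_2}$ satisfy the hypothesis of Lemma 2.2 in $\widehat X$, with $\overline L$ in place of $L$. So (2.1) holds for the closures, and (b) transfers it to the original sets. $\square$

The final theorem gives three settings in which the calculus does detect completeness.

**Theorem 6.3 (when completeness is necessary).** *Let $X$ be an incomplete normed space.*

**(i)** *If $X$ is a countable union of complete subsets, then $X\times\ell_1$ fails the AB property.*

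**(ii)** *If $X$ has finite codimension in $\widehat X$, then $X\times X$ fails the AB property.*

**(iii)** *For every $z\in\widehat X\setminus X$, the space $X\times(X+\mathbb Rz)$ fails the AB property.*

**Proof.** **(i)** Write $X=\bigcup_nF_n$, where the sets $F_n$ are nonempty, increasing, and closed in $\widehat X$. Starting with $\delta_0=1$, we choose $x_n\in X$ and $0<\delta_n\le\delta_{n-1}/2$ such that $\|x_n\|<\delta_{n-1}/2$ and the compact set
$$K_n:=\Big\{\sum_{k\le n}a_kx_k\ \Big|\ \max_{k\le n}|a_k|\le1,\ |a_n|\ge1/n\Big\}$$
has distance greater than $\delta_n$ from $F_n$. To do this, first put a small vector of $\widehat X\setminus X$ in place of $x_n$. The resulting compact set misses $X$, so it has positive distance from $F_n$. Then approximate that vector by an element of $X$ and choose $\delta_n$ small.

Define $T\colon\ell_1\to\widehat X$ by $Ta:=\sum a_kx_k$. The subspace $T^{-1}(X)$ contains the unit vectors and is isomorphic to the closed subspace $\{(Ta,a)\mid Ta\in X\}$ of $X\times\ell_1$.

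If $a\in T^{-1}(X)$ and $\|a\|\le1$, then $Ta\in F_n$ for all large $n$. Since $\sum_{k>n}\|x_k\|\le\delta_n$, this forces $|a_n|<1/n$ for all large $n$. The functionals $a\mapsto na_n$ are thus pointwise bounded on $T^{-1}(X)$, while their norms equal $n$. Condition (a) of Theorem 6.2 fails.

**(ii)** Apply Theorem 6.1(ii) to $X\times X$.

**(iii)** The closed subspaces $\Omega_1:=\{(x,y)\mid y-x\in\mathbb Rz\}$ and $\Omega_2:=X\times\{0\}$ sum to the whole product and meet only at the origin. If $x_k\in X$ and $x_k\to z$, then $(x_k,x_k-z)\in\Omega_1$ and $(x_k,0)\in\Omega_2$ both converge to $(z,0)$. Condition (b) of Theorem 6.2 fails. $\square$

Assertion (ii) shows that the codimension in Theorem 4.2(ii) is the least possible for dense proper subspaces of Banach spaces.

Assertion (iii) shows that the AB property is not preserved by products, even among inner product spaces. Indeed, take $X=G\cap\ell_2$ and $z\in\ell_2\setminus X$. The subspace $G+\mathbb Rz$ is again transversal, so both $X$ and $X+\mathbb Rz=(G+\mathbb Rz)\cap\ell_2$ have the AB property. Their product does not. Consequently, there is no largest class of spaces with the AB property that is stable under finite products.

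Assertion (i) answers the question of the Introduction positively for spaces that are $F_\sigma$ in their completions. These include all spaces of countable dimension, the simple functions in $\ell_\infty$, and $\ell_p$ with the norm of $\ell_q$ for $p<q<\infty$. We do not know whether it extends to all Borel subspaces of separable Banach spaces.
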